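# One Cycle of Two Locations Makes Two-Clock Weighted Timed Games Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Value Problem asks whether the value of a weighted timed game (WTG) is at most a given threshold. For turn-based games with two clocks and non-negative weights it is undecidable in general, but Vialard proved it decidable for almost non-Zeno games. We show that her theorem does not survive a single exceptional cycle. The problem is undecidable on a fixed two-clock arena with exactly one cycle, made of two locations, when only the weights and the threshold are given as input. The cycle does not simulate a machine: it sits at the end of the game and measures the distance to the powers of two fixed integers. For acyclic games that end in this cycle, the Value Problem is decidable exactly when the two integers are multiplicatively dependent. With a third clock, undecidability holds even when the cycle has weight zero.

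## 1 Introduction

A *weighted timed game* is played by $\mathsf{Min}$ and $\mathsf{Max}$ on a timed automaton [2] in which waiting and moving have a cost. $\mathsf{Min}$ wants to reach a goal cheaply, and $\mathsf{Max}$ opposes her. The *Value Problem* asks whether the infimum of the costs she can guarantee is at most a threshold. The *Existence Problem* asks whether one of her strategies guarantees the threshold itself. All games in this article are turn-based and have non-negative integer weights.

The Value Problem is decidable with one clock [6]. It is undecidable with three clocks [5] and, by a result of Guilmant, Ouaknine and Vialard, with two (see [8, Section 3]).

The other classical way to obtain decidability is to restrict cycles. Acyclic games are solved by backward induction [1], and games whose cycles all cost at least $1$ unfold into acyclic ones [4]. *Almost non-Zeno* games may also have cycles of cost exactly $0$. With three clocks their value is approximable, but the Value Problem is undecidable [5]. Vialard [13] proved that it is decidable with two clocks, and [8] extends this to arbitrary weights.

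Vialard's algorithm solves the cyclic parts of the game, called kernels, and propagates their value functions through an acyclic structure. It is natural to try to extend it by admitting a few simple cycles of arbitrarily small positive cost, and solving them in closed form. The known two-clock undecidability proof does not exclude this. Its game contains the whole control graph of a counter machine, together with further loops for the zero tests. We know of no earlier undecidability result, for any number of clocks, in which every location lies on at most one cycle.

| Cycles of the game | 1 clock | 2 clocks | ≥ 3 clocks |
|---|---|---|---|
| None | Decidable | Decidable | Decidable [1] |
| One self-loop | Decidable | Decidable | Decidable (Prop. 4) |
| One cycle of two locations, almost non-Zeno | Decidable | Decidable [13] | **Undecidable (Thm. 3)** |
| One cycle of two locations | Decidable [6] | **Undecidable (Thm. 1)** | **Undecidable** |

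*Figure 1. The Value Problem for games with at most one cycle.*

### Contributions

Our main theorem shows that the extension already fails for one cycle.

**Theorem 1.** *There is a two-clock arena with exactly one cycle, made of two locations, on which the Value Problem and the Existence Problem are undecidable. The input consists of non-negative integer weights for this arena and a threshold. All plays have bounded duration. The result holds even if the weights on and after the cycle are fixed, and the only non-zero weight on the cycle is that of one location.*

With one clock fewer, one location fewer on the cycle, or that last weight set to zero, the Value Problem is decidable (Figure 1).

The cycle belongs to a gadget $\mathcal P_{p,q}$ that depends on two integers and has an explicit value function. A *$\mathcal P_{p,q}$-game* is an acyclic game that may end by entering this gadget (Definition 7). Recall that $p$ and $q$ are *multiplicatively dependent* if $p^i=q^j$ for some $i,j\ge1$.

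**Theorem 2.** *For all integers $p,q\ge2$, the Value Problem for $\mathcal P_{p,q}$-games is decidable if and only if $p$ and $q$ are multiplicatively dependent.*

So a closed form for every cyclic part does not suffice: undecidability can arise during the acyclic propagation. The same happens in the almost non-Zeno class with three clocks. There, Vialard gives a cycle of two locations on which value iteration does not terminate [13, Example 20]. A cycle of that size is enough for undecidability.

**Theorem 3.** *There is a three-clock arena with exactly one cycle, made of two locations, on which both problems are undecidable even when all locations and transitions of the cycle have weight $0$. Such games are almost non-Zeno.*

**Proposition 4.** *For any number of clocks, the Value Problem is decidable for games in which every cycle is a self-loop and no location has two self-loops.*

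Two ingredients of the proofs come from earlier work.

- Our gadget adapts the multiplication modules of [8, Section 3.3], in which $\mathsf{Max}$ checks a delay of $\mathsf{Min}$ from a location of weight $0$.
- Hieronymi and Schulz [9] discovered that the gaps between the powers of two independent integers contain every finite pattern. They deduced that linear arithmetic with both sets of powers is undecidable. Their method is applied to counter machines in [10] and developed in [11].

The theorem of [9] does not transfer directly. After a reset, the valuation of a two-clock game holds a single real number, so there is no room for the variables of a formula. Moreover, the payoffs at our disposal are continuous. Our main technical step shows that acyclic two-clock games can add and *compose* value functions exactly, up to scaling. This gives a restricted logic with two variables, which we show is enough to express halting. (Boolean formulas were encoded in the value functions of one-clock games in [7].)

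## 2 Definitions

An **arena** has finitely many clocks, locations and transitions. Each location belongs to $\mathsf{Min}$ or to $\mathsf{Max}$. One location is initial, and some are **goals**, which have no outgoing transition. A transition from $\ell$ to $\ell'$ has a set of clocks to reset and a **guard**, which is a conjunction of comparisons between a clock and a natural number. A **WTG** is an arena with a weight $\mathsf{wt}\in\mathbb N$ on each location and transition.

In a configuration $(\ell,\nu)$, the owner of $\ell$ picks a delay $\delta\ge0$ and a transition $e$ whose guard holds at $\nu+\delta$. This costs $\delta\cdot\mathsf{wt}(\ell)+\mathsf{wt}(e)$, and the resets are then applied. The weight of a play is its total cost if it reaches a goal, and $+\infty$ otherwise. We assume that no reachable configuration outside the goals is deadlocked.

The **value** $\mathsf{Val}(\ell,\nu)$ is the infimum, over strategies of $\mathsf{Min}$, of the supremum of the weights of the resulting plays. A strategy that attains it is **optimal**. The value of the game is taken at the initial location with all clocks at $0$.

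A **cycle** is a simple cycle of the graph whose edges are the transitions. A game is **almost non-Zeno** if, for some $\kappa>0$, every run along a cycle of its region graph has weight $0$ or at least $\kappa$.

With two clocks, we write valuations as pairs $(x,y)$. The following paths charge affine costs.

**Lemma 5 (Tolls).** *Let $\alpha,\beta\in\mathbb Z$ with $\beta\le0$. For every large enough integer $C$ there is a path of three locations, offering no choice, that leads from $(z+\delta,\delta)$ to $(z,0)$ at cost $\alpha z+\beta\delta+C$, for all $z\in[0,8]$ and $\delta\in[0,1]$. Only its weights depend on $\alpha,\beta,C$.*

*Proof.* Let $a=\max(0,-\alpha)$. Wait at weight $-\beta$ until $y=1$, and reset $y$. Wait at weight $a$ until $x=9$, and reset $x$. Wait at weight $a+\alpha$ until $y=8$, and reset $y$. The delays are $1-\delta$, $8-z$ and $z$. A transition weight adjusts the constant. ∎

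For an integer $b\ge2$, let $S_b=\{0\}\cup\{b^{-n}:n\in\mathbb N\}$, and let $d_b(z)$ be the distance from $z$ to $S_b$. We also use an asymmetric distance to $S_{b^2}$:
$$\psi_b(t)=\max(bt,-t),\qquad \varphi_b(t)=\min_{s\in S_{b^2}}\psi_b(t-s).$$
The function $\psi_b$ is subadditive and positively homogeneous.

**Definition 6 (The gadget $\mathcal P_{p,q}$).** Let $R=\max(p^3-p,\,q^3-q)$. Location $A$ belongs to $\mathsf{Min}$ and has weight $R$. Location $B$ belongs to $\mathsf{Max}$ and has weight $0$. They are joined by two transitions of weight $0$:
$$A\xrightarrow{\ x\le7,\ y\le1\ }B,\qquad B\xrightarrow{\ x\le7,\ y\le1;\ \ y:=0\ }A.$$
There are two **zones** $(b,o)\in\{(p,0),(q,4)\}$. Each has the following exits, all guarded by $o\le x\le o+3$. Write $(z+\delta,\delta)$ for the valuation at which the exit is taken, and set $t=z-o$ and $K=b^2-1$.

- For each $s\in\{0,1\}$, there is an exit from $A$ with guard $y=0$ and **payoff** $K\psi_b(t-s)$.
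- There is an exit from $B$ with guard $y\le1$ and payoff $\psi_b(Kt-\delta)$.

An exit with payoff $\pi$ leads to a goal at cost $C_0-R(z+\delta)+\pi$, where $C_0$ is a large fixed integer.

These exits are built from tolls. Each payoff is the maximum of two integer affine functions of $(z,\delta)$, and we let $\mathsf{Max}$ choose between the two corresponding tolls. From $B$ he chooses directly. From $A$ he chooses in an intermediate location whose transitions require $y=0$. The coefficient of $\delta$ in each cost is at most $1-R$, so Lemma 5 applies.

**Definition 7.** A **$\mathcal P_{p,q}$-game** is a two-clock WTG made of one copy of $\mathcal P_{p,q}$ and an acyclic part that contains the initial location. No transition leaves the gadget. Every transition into the gadget leads to $A$, resets $y$, and requires $o\le x\le o+1$ for some $o\in\{0,4\}$.

The next lemma is proved in Section 5.

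**Lemma 8.** *For each zone $(b,o)$ and each $t\in[0,1]$,*
$$\mathsf{Val}(A,(o+t,0))=C_0-R(o+t)+(b^2-1)\,\varphi_b(t),$$
*and $\mathsf{Min}$ has an optimal strategy from this configuration.*

## 3 Reducing Halting to Games with One Cycle

The following theorem, proved in Section 4, describes what the acyclic part can compute.

**Theorem 9.** *For all $p,q\ge2$, there is a class $\mathcal E$ of Lipschitz functions $[0,1]\to\mathbb R$ with the following properties.*

1. *It contains $d_p$, $d_q$ and the affine functions with rational coefficients.*
2. *It is closed under rational linear combinations, $\min$ and $\max$. It contains $g\circ h$ whenever $g,h\in\mathcal E$ and $h$ takes its values in $[0,1]$.*
3. *For each $g\in\mathcal E$ there are $g^\exists,g^\forall\in\mathcal E$ such that, for $0<z\le\frac12$, we have $g^\exists(z)>0$ iff $g$ is positive somewhere on $[z,\frac32z]$, and $g^\forall(z)>0$ iff $g$ is positive everywhere on that interval.*
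4. *Given an expression for $f$ built with items 1–3, one can compute a $\mathcal P_{p,q}$-game and an integer $C$ such that the value is at most $C$ iff $f\le0$ on $[0,1]$. In this game $\mathsf{Min}$ has an optimal strategy and plays have bounded duration. The arena depends only on the shape of the expression and the signs of its coefficients.*

For the rest of this section, $p$ and $q$ are multiplicatively independent and $D=S_p$. We need a variant of [9, Lemma 3.4] with arbitrary target intervals. Appendix A gives a full proof.

**Lemma 10 (Patterns).** *Let $I_1,\dots,I_k$ be non-empty open subintervals of $(0,2)$. There are $W,u_1,\dots,u_k\in D$ with $1>u_1>\dots>u_k\ge p^5W>0$ such that*

- *$d_q(u_j)/W\in I_j$ for all $j$;*
- *$d_q(v)>2W$ for every other $v\in D$ with $p^5W\le v<u_1$.*

### 3.1 Predicates on powers

A unary predicate on $D$ is **expressible** if it has the form $f(u)>0$ with $f\in\mathcal E$. A binary predicate on $D$ is expressible if it has the form $F(u,v)>0$, where $F$ is built from terms $f(u)$ and $f(v)$, with $f\in\mathcal E$, by rational linear combinations, $\min$ and $\max$. Expressible predicates are closed under conjunction and disjunction.

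**Lemma 11.** *If $\rho(u,v)$ is expressible, then so are*
$$0<u<1\ \wedge\ \exists v\in D\,\big(v<u\wedge\rho(u,v)\big)\qquad\text{and}\qquad 0<u<1\ \wedge\ \forall v\in D\,\big(v<u\Rightarrow\rho(u,v)\big).$$

*Proof.* We store the pair $(u,v)$ as the single number $u+v$. Let $F$ express $\rho$, let $\Lambda$ be an integer Lipschitz constant of $F$ in $v$, and put
$$g_\pm(w)=F\big(w-d_p(w),\,d_p(w)\big)\pm\Lambda\,d_p(d_p(w)).$$
Since $0\le d_p(w)\le w$, both functions are in $\mathcal E$.

Let $u\in D$ with $0<u<1$, and let $v\in[0,u/2]$. Then $d_p(u+v)=v$, so $g_\pm(u+v)=F(u,v)\pm\Lambda d_p(v)$. Some point $v'\in D$ nearest to $v$ is smaller than $u$, and
$$g_-(u+v)\le F(u,v')\le g_+(u+v),$$
with equalities when $v\in D$. All elements of $D$ below $u$ lie in $[0,u/2]$. Hence, on $[u,\frac32u]$, the maximum of $g_-$ and the minimum of $g_+$ are respectively the maximum and the minimum of $F(u,v')$ over $v'\in D$ with $v'<u$. The two predicates are expressed by $\min(u,1-u,g_-^\exists(u))$ and $\min(u,1-u,g_+^\forall(u))$. ∎

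### 3.2 Reading a configuration from a gap

By Minsky's theorem [12], there is a fixed deterministic two-counter machine $\mathcal M$ for which it is undecidable, given $n$, whether the run from $(0,n,0)$ halts. Here a configuration is a triple in $\mathbb N^3$, made of a state and two counter values.

Define $r_0=d_q$ and $r_{i+1}=d_p\circ r_i$ for $0\le i\le3$. These functions are in $\mathcal E$. Call $u\in D$ **well formed** if $r_{i+1}(u)<r_i(u)/8$ for $0\le i\le3$. This predicate is expressible. If it holds, then for each $i\le3$ there is a unique integer $n_i(u)$ with
$$\tfrac78\,r_i(u)<p^{-n_i(u)}<\tfrac98\,r_i(u).$$
The **scale** and the **configuration** of a well-formed $u$ are
$$W(u)=p^{-n_0(u)},\qquad \mathrm{conf}(u)=\big(n_1-n_0-4,\ \ n_2-n_1-4,\ \ n_3-n_2-4\big),$$
where $n_i=n_i(u)$.

Let $u$ and $v$ be well formed, possibly equal. The ratio $r_j(v)/r_i(u)$ is within a factor $\frac97$ of $p^{n_i(u)-n_j(v)}$. Since $\frac97<\frac32<\frac79p$, for every $e\in\mathbb Z$ we get
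$$n_j(v)\ge n_i(u)+e\iff r_j(v)<\tfrac32\,p^{-e}\,r_i(u).\tag{1}$$
Similarly, for well-formed $u$ and any $v\in D$,
$$v\ge p^5W(u)\iff v>\tfrac34p^5r_0(u),\qquad v<p^5W(u)\iff v<\tfrac34p^5r_0(u).\tag{2}$$

The negation of a constraint of the form (1) is again of that form. Thus every Boolean combination of such constraints, conjoined with well-formedness, is expressible. Testing a state or a counter of $\mathrm{conf}(u)$ is such a combination. So is any fixed value of $\mathrm{conf}(v)-\mathrm{conf}(u)$, provided that we also require $n_0(v)=n_0(u)$. The following predicates are therefore expressible.

- $\mathrm{Init}(u)$: $u$ is well formed and $\mathrm{conf}(u)=(0,n,0)$.
- $\mathrm{Halt}(u)$: $u$ is well formed and $\mathrm{conf}(u)$ is in the halting state.
- $\mathrm{Step}(u,v)$: both are well formed, $W(v)=W(u)$, $v\ge p^5W(u)$, and $\mathcal M$ moves from $\mathrm{conf}(u)$ to $\mathrm{conf}(v)$ in one step.
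- $\mathrm{Far}(u,v)$: $u$ is well formed, and either $v<p^5W(u)$ or $r_0(v)>\frac32r_0(u)$.

By Lemma 11, so are the next two, where $v$ ranges over $D$:
$$\mathrm{Live}(u):\quad \mathrm{Halt}(u)\ \vee\ \big(0<u<1\ \wedge\ \exists v<u\ \ \mathrm{Step}(u,v)\big),$$
$$\mathrm{Win}(u):\quad \mathrm{Init}(u)\ \wedge\ \mathrm{Live}(u)\ \wedge\ 0<u<1\ \wedge\ \forall v<u\ \big(\mathrm{Far}(u,v)\vee\mathrm{Live}(v)\big).$$

**Lemma 12.** *Some $u\in D$ satisfies $\mathrm{Win}$ if and only if $\mathcal M$ halts from $(0,n,0)$.*

*Proof.* Suppose that $\mathrm{Win}(u_1)$ holds, and let $W=W(u_1)$. Assume that $u_j\le u_1$ is well formed, has scale $W$, satisfies $\mathrm{Live}$, and carries the $j$-th configuration of the run. This is true for $j=1$.

If $\mathrm{Halt}(u_j)$ fails, there is $u_{j+1}<u_j$ with $\mathrm{Step}(u_j,u_{j+1})$. It has scale $W$, is at least $p^5W$, and carries the next configuration. By (1), $r_0(u_{j+1})<\frac32r_0(u_1)$. So $\mathrm{Far}(u_1,u_{j+1})$ fails, and $\mathrm{Live}(u_{j+1})$ holds. Only finitely many elements of $D$ are at least $p^5W$, so the sequence reaches a halting configuration.

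Conversely, suppose that the run halts and has $k$ configurations. If the $j$-th one is $(c_1,c_2,c_3)$, set $e_0=0$ and $e_i=e_{i-1}+c_i+4$ for $i=1,2,3$. Let
$$\gamma_j=\sum_{i=0}^3p^{-e_i},\qquad I_j=(\gamma_j,\ \gamma_j+p^{-e_3-4})\subseteq(1,\tfrac{16}{15}).$$
Take $W,u_1,\dots,u_k$ from Lemma 10, and write $d_q(u_j)=W(\gamma_j+\xi)$. In the sum $p^{-e_0}+\dots+p^{-e_3}+\xi$, everything after the term $p^{-e_i}$ adds up to less than $p^{-e_i}/15$. Each application of $d_p$ therefore removes the leading term:
$$r_i(u_j)=W\Big(\xi+\sum_{i\le m\le3}p^{-e_m}\Big)\qquad(0\le i\le4).$$
Hence $u_j$ is well formed, has scale $W$, and carries the $j$-th configuration. It follows that every $u_j$ satisfies $\mathrm{Live}$. Every other $v\in D$ below $u_1$ has $v<p^5W$ or $r_0(v)>2W>\frac32r_0(u_1)$. So $\mathrm{Win}(u_1)$ holds. ∎

*Proof of Theorem 1 and of undecidability in Theorem 2.* Let $\Psi\in\mathcal E$ express $\mathrm{Win}$, let $\Lambda$ be a positive integer Lipschitz constant of $\Psi$, and put $f=\Psi-\Lambda d_p$. The maximum of $f$ on $[0,1]$ is the maximum of $\Psi$ on $D$. By Lemma 12, the game that Theorem 9(4) gives for $f$ has value at most $C$ iff $\mathcal M$ does not halt from $(0,n,0)$. Since $\mathsf{Min}$ has an optimal strategy, the Existence Problem has the same answer.

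The input $n$ changes only the magnitudes of coefficients in the expression, so the arena does not depend on $n$. Its only cycle is the one through $A$ and $B$. For Theorem 1, take $(p,q)=(2,3)$, which gives $A$ the weight $24$. ∎

## 4 Computing with Value Functions

We prove Theorem 9 in four steps.

- **Step 1:** let a player optimise over a real parameter.
- **Step 2:** add functions, up to scaling.
- **Step 3:** compose functions, by inverting twice.
- **Step 4:** extract $\pm d_p$ and $\pm d_q$ from the gadget.

A Lipschitz function $f:[0,1]\to\mathbb R$ is **realisable** if there are a $\mathcal P_{p,q}$-game, a location $\ell$ of its acyclic part and an integer $C$ such that, for all $z\in[0,1]$,
$$\mathsf{Val}(\ell,(z,0))=f(z)+C$$
and $\mathsf{Min}$ has an optimal strategy from $(\ell,(z,0))$. Let $\mathcal R$ be the set of realisable functions. It contains $0$. By Lemma 5, it is closed under adding affine functions with integer coefficients.

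When we combine several games, we identify their copies of the gadget. This changes no value and leaves a single cycle.

### 4.1 Optimising over a parameter

**Lemma 13.** *Let $T_1,\dots,T_m$ be functions of $(z,w)\in[0,1]^2$. Suppose that each has the form $g(w)$ with $g\in\mathcal R$, or $f(z)+aw$ with $f\in\mathcal R$ and $a\in\mathbb Z$. Then $\mathcal R$ contains*
$$z\mapsto\min_{w\in[0,1]}\max_iT_i(z,w)\qquad\text{and}\qquad z\mapsto\max_{w\in[0,1]}\min_iT_i(z,w).$$

*Proof.* Both functions are Lipschitz. Let $r$ be an integer Lipschitz constant in $w$ for all the $T_i$.

Create a location $\ell_1$ of weight $r$, with a transition to a location $\ell_2$ that has guard $y\le1$ and no reset. For the first function, $\ell_1$ belongs to $\mathsf{Min}$, and $\ell_2$ belongs to $\mathsf{Max}$ and has weight $0$. For the second, the owners are exchanged and $\ell_2$ has weight $2r$.

From $\ell_2$ there is one transition for each $T_i$, with guard $y\le1$. We arrange that taking it at $(z+\delta,\delta)$ leaves a game of value $T_i(z,1-\delta)-r\delta+C$.

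- If $T_i=f(z)+aw$, it leads to a toll with $\alpha=0$ and $\beta=-a-r\le0$, and then to the game for $f$.
- If $T_i=g(w)$, it resets $x$. The play then waits at weight $r$ until $y=1$, resets $y$, and enters the game for $g$ at $(1-\delta,0)$.

Weights on the transitions leaving $\ell_2$ make $C$ the same for all $i$.

Suppose that $\ell_1$ is left at $y=\delta_1$ and $\ell_2$ at $y=\delta_2$. The total is
$$C+T_i(z,1-\delta_2)\mp r(\delta_2-\delta_1),$$
with the minus sign when $\mathsf{Max}$ owns $\ell_2$. By the choice of $r$, the owner of $\ell_2$ gains nothing by waiting. So the owner of $\ell_1$ chooses $w=1-\delta_1$, and the opponent chooses $i$. All extrema are attained, so $\mathsf{Min}$ has an optimal strategy. ∎

Taking terms that do not depend on $w$ shows that $\mathcal R$ is closed under $\min$ and $\max$.

### 4.2 Adding functions

Let $\mathcal C$ be the set of functions $f$ such that $\varepsilon f\in\mathcal R$ for some rational $\varepsilon>0$. Define
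$$\mathcal E=\{f:\ f\in\mathcal C\text{ and }-f\in\mathcal C\}.$$

**Lemma 14.** *If $f\in\mathcal C$, then $\varepsilon f\in\mathcal R$ for all small enough rationals $\varepsilon>0$. The class $\mathcal C$ contains the rational affine functions and is closed under sums, positive rational multiples, $\min$ and $\max$. Hence $\mathcal E$ is closed under rational linear combinations, $\min$ and $\max$.*

*Proof.* Let $f,g\in\mathcal R$, let $a,b$ be positive integers, and let $L\ge\max|f-g|$ be a positive integer. Then
$$\min_{w\in[0,1]}\max\big(f(z)-aL(2w-1),\ \ g(z)+bL(2w-1)\big)=\frac{b\,f(z)+a\,g(z)}{a+b}.$$
Indeed, the first term decreases in $w$, the second increases, and they meet in $[0,1]$. By Lemma 13, $\mathcal R$ is closed under rational convex combinations.

Taking $g=0$ gives the first claim. Any two members of $\mathcal C$ can thus be scaled into $\mathcal R$ by a common factor, after which we may take their average, minimum or maximum. ∎

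### 4.3 Composing functions

**Lemma 15.** *Let $g\in\mathcal C$, and let $h\in\mathcal E$ take its values in $[0,1]$. Then $g\circ h\in\mathcal C$.*

*Proof.* After scaling, we may assume that $g\in\mathcal R$, that $|g|\le1$, and that $g$ is $1$-Lipschitz. Put $G(w)=g(w)+2w+1$. Then $G$ maps $[0,1]$ into $[0,4]$, and its difference quotients lie in $[1,3]$. Extend its inverse to $\mathbb R$ by
$$\Gamma(s)=\begin{cases}s-G(0)&\text{if }s\le G(0),\\ G^{-1}(s)&\text{if }G(0)\le s\le G(1),\\ 1&\text{if }s\ge G(1).\end{cases}$$
Choose an integer $N\ge4$ with $-\frac3Nh\in\mathcal R$.

*First inversion.* As a function of $w$, $G(w)-w$ is non-decreasing and $s-w$ is decreasing. Hence
$$\min_{w\in[0,1]}\max\big(G(w)-w,\ s-w\big)=s-\Gamma(s).$$
In the three cases above, the minimum is attained at $w=0$, $w=G^{-1}(s)$ and $w=1$ respectively. Apply Lemma 13 with $s=Nz$, and subtract $Nz$. This shows that $z\mapsto-\Gamma(Nz)$ is realisable. Scaling it by $3/N<1$ and adding the identity, we see that
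$$k(w)=w-\tfrac3N\,\Gamma(Nw)$$
is realisable. On $(-\infty,G(1)]$, the function $\Gamma$ increases at rate at least $\frac13$. So $k$ is non-increasing on $[0,G(1)/N]$.

*Second inversion.* By Lemma 13, the function
$$z\mapsto\min_{w\in[0,1]}\max\big(k(w),\ w-\tfrac3Nh(z)\big)$$
is realisable. Its two terms agree at $w^*=G(h(z))/N\in[0,G(1)/N]$. The first is non-increasing up to $w^*$ and the second is increasing, so the minimum is attained at $w^*$. It equals
$$\frac{G(h(z))-3h(z)}N=\frac{g(h(z))-h(z)+1}N.$$
Multiplying by $N$ and adding $h-1\in\mathcal C$ gives $g\circ h\in\mathcal C$. ∎

### 4.4 Extracting the distance to the powers

**Lemma 16.** *The functions $d_p$ and $d_q$ belong to $\mathcal E$.*

*Proof.* Let $(b,o)$ be a zone. From $(z,0)$, wait at weight $0$ until $y=o$, reset $y$, and enter $A$ at $(o+z,0)$. By Lemmas 8 and 14, $\varphi_b\in\mathcal C$. Hence $\sigma(z)=2\varphi_b(z)-(b-1)z$ is in $\mathcal C$ too.

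Between consecutive points $s$ and $b^2s$ of $S_{b^2}$, the function $\varphi_b$ equals $b(z-s)$ up to $z=bs$, and $b^2s-z$ afterwards. So $\sigma$ is affine between consecutive powers of $b$, and
$$\sigma(b^{-n})=(-1)^{n+1}(b-1)\,b^{-n}.$$
It follows that $-\sigma(z)=b\,\sigma(z/b)$. Lemma 15 gives $-\sigma\in\mathcal C$, so $\sigma\in\mathcal E$.

The slopes of $\sigma$ are $\pm(b+1)$. Its positive zeros are the points $2b^{-n}/(b+1)$, with exactly one breakpoint between consecutive zeros. Therefore
$$d_b(z)=\tfrac12\,\Big|\sigma\Big(\frac{2z}{b+1}\Big)\Big|,$$
which is in $\mathcal E$ by Lemmas 14 and 15. ∎

*Proof of Theorem 9.* Items 1 and 2 follow from Lemmas 14–16, applying Lemma 15 to both $g$ and $-g$.

For item 3, choose $\varepsilon>0$ with $\pm\varepsilon g\in\mathcal R$, and set
$$g^\exists(z)=\max_{w\in[0,1]}\min\big(\varepsilon g(w),\ w-z,\ 3z-2w\big),$$
$$g^\forall(z)=\min_{w\in[0,1]}\max\big(\varepsilon g(w),\ z-w,\ 2w-3z\big).$$
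By Lemma 13, these functions and their negatives are realisable. The sign conditions follow from the continuity of $g$.

For item 4, realise $\varepsilon f$ with constant $C$. Add an initial location of $\mathsf{Max}$, of weight $0$, whose only transition has guard $x\le1$, resets $y$, and enters that game. The value is $C+\varepsilon\max f$, and $\mathsf{Min}$ has an optimal strategy. Plays have bounded duration, because every guard bounds some clock from above and at most $7$ time units are spent on the cycle.

Each construction needs only upper bounds on the absolute values and Lipschitz constants of its ingredients, and these are computed along the expression. Numerical parameters only affect weights. The sign of a coefficient only determines whether the game for a function or the game for its negative is used. This gives effectiveness and the claim about the arena. ∎

## 5 Solving the Cycle

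*Proof of Lemma 8.* Fix the zone $(b,o)$, and write $K=b^2-1$, $\psi=\psi_b$ and $\varphi=\varphi_b$.

The clock $x$ is not reset on the cycle. Consider a play from $(A,(z_0,0))$ that spends a total time $\tau_{\mathrm{tot}}$ in $B$ and exits with payoff $\pi$. Its weight is
$$C_0-Rz_0+(\pi-R\,\tau_{\mathrm{tot}}).$$
Call the bracket its *score*. We show that each player can guarantee the score $K\varphi(t_0)$, where $t_0=z_0-o$. Both strategies keep $t=x-o$ in $[0,2)$ at each entry into $A$, so the enabled exits are those of the chosen zone.

*A strategy for $\mathsf{Min}$.* At $A$, she picks $s\in S_{b^2}$ with $\varphi(t)=\psi(t-s)$. If $s\in\{0,1\}$, she exits with payoff at most $K\varphi(t)$.

Otherwise $0<s\le b^{-2}$. Then $t\le bs\le\frac12$, since $t>bs$ would give $\psi(t-b^2s)<\psi(t-s)$. She waits $Ks\le1$ and moves to $B$, where $\mathsf{Max}$ waits some time $\tau$.

- If he exits, the payoff is at most $\psi(K(t-s)-\tau)\le K\varphi(t)+\tau$.
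- If he returns to $A$, the new position $t'=t+Ks+\tau$ is at most $t+1<2$. Moreover,
$$K\varphi(t')\le K\psi(t'-b^2s)=K\psi(t-s+\tau)\le K\varphi(t)+bK\tau.$$

Since $R\ge bK$, the term $-R\tau$ in the score offsets either increase. Finally, $t'>0$ and $t'\ge t+Ks\ge2t$, so the play leaves the cycle after finitely many rounds. Its score is at most $K\varphi(t_0)$.

*A strategy for $\mathsf{Max}$.* He never waits, and he always picks the more expensive toll. Suppose that $\mathsf{Min}$ moves to $B$ from position $t$ after a delay $\delta$, and let $E=\psi(Kt-\delta)$. He exits if $E\ge K\varphi(t)$, and otherwise he returns to $A$ at $t'=t+\delta$.

If $t\ge1$, then $E\ge b(Kt-1)\ge bK(t-1)\ge K\varphi(t)$. So he returns only when $t<1$, and then $t'<2$. For each $s\in S_{b^2}$, we have $s/b^2\in S_{b^2}$ and
$$b^2(t-s/b^2)=(Kt-\delta)+(t'-s).$$
Subadditivity gives $b^2\varphi(t)\le E+\varphi(t')$. When he returns, $E<K\varphi(t)$, and hence $\varphi(t')>\varphi(t)$.

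Thus $\varphi(t)\ge\varphi(t_0)$ at every visit to $A$. Any exit that is taken, by either player, has payoff at least $K\varphi(t)$, and an infinite play has weight $+\infty$. The score is at least $K\varphi(t_0)$. ∎

### 5.1 A cycle of weight zero with three clocks

The weight of $A$ only serves to discourage $\mathsf{Max}$ from waiting in $B$. A third clock can forbid him to wait.

*Proof of Theorem 3.* Modify $\mathcal P_{2,3}$ as follows. Give $A$ the weight $0$. Reset a new clock $x'$ on the transition from $A$ to $B$, and require $x'=0$ on every transition leaving $B$. Let an exit with payoff $\pi$ cost $C_0+\pi$.

Lemma 5 supplies all the tolls except those for the payoffs $\delta-Kt$, in which $\delta$ has a positive coefficient. These start at $(x,y,x')=(z+\delta,\delta,0)$. Wait at weight $0$ until $y=1$, and reset $y$. Then wait at weight $1$ until $x'=1$. This costs $\delta$ and leaves $(x,y)=(z+1+\delta,\delta)$. Since $z+1\le8$, a toll can now charge the remaining affine function of $z$.

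The proof of Lemma 8 applies with $R=0$ and $\tau=0$. The constructions of Sections 3 and 4 ignore $x'$ and are unchanged. Every run along a region cycle stays in $\{A,B\}$ and has weight $0$, so the games are almost non-Zeno. ∎

### 5.2 The decidable cases

For every integer $c\ge2$, the first-order theory of $(\mathbb R,+,<,\mathbb Z,c^{\mathbb Z})$ is decidable, because its formulas translate effectively into Büchi automata reading base-$c$ expansions [3].

Say that the value at $\ell$ is *definable* if the relation $\mathsf{Val}(\ell,\nu)\le v$ is definable in this structure. Suppose that $\ell$ lies on no cycle and that the values at its successors are definable. Then so is the value at $\ell$, effectively: it is an infimum or supremum, over delays and transitions, of a linear cost plus the value at a successor.

*Proof of decidability in Theorem 2.* If $p$ and $q$ are dependent, let $c\ge2$ be a common power of $p^2$ and $q^2$. Both $S_{p^2}$ and $S_{q^2}$ are finite unions of rational multiples of $S_c$. By Lemma 8, the value is definable on the configurations at which the gadget can be entered. Backward induction through the acyclic part yields a sentence that expresses the Value Problem. ∎

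*Proof of Proposition 4.* It suffices to extend the backward induction to a location $\ell$ with one self-loop $e$. Let $I$ be the interval of delays allowed by the constraints of $e$ on the clocks that it resets, when these clocks start at $0$. If $e$ resets no clock, then $I=[0,\infty)$.

In a sequence of $k\ge2$ iterations, every delay after the first lies in $I$, so the sum of these delays ranges over $(k-1)I$. The constraints on the other clocks hold at all iterations iff they hold at the first and the last. If the total duration is $T$, the cost is $T\,\mathsf{wt}(\ell)+k\,\mathsf{wt}(e)$. Hence the relation between the initial valuation, the number of iterations, the final valuation and the cost is definable.

The loop can be iterated forever iff it can be iterated arbitrarily often. If $\inf I=0$, this follows by using zero or summably small delays. If $\inf I>0$, arbitrarily many iterations are possible only when the guard puts no upper bound on any clock that is not reset, and then the loop can be repeated forever.

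The value at $\ell$ is $+\infty$ if $\mathsf{Max}$ owns $\ell$ and can iterate forever. Otherwise it is the infimum or supremum over finite sequences of iterations followed by a move that leaves $\ell$. So it is definable. ∎

## A Proof of Lemma 10

The proof follows the nested-interval idea of [9, Section 2]. Let $\alpha=\log_qp$, which is irrational. We work on the circle $\mathbb R/\mathbb Z$, where every tail of the sequence $(a\alpha)_{a\in\mathbb N}$ is dense by Kronecker's theorem. We write $|\cdot|$ for length.

For $a\ge5$, let $\Delta_a(\theta)$ be the distance from $p^a$ to $\{q^{\theta+m}:m\in\mathbb Z\}$. Consider the following arcs, taken modulo $1$:
$$U_a=\log_q[p^a-2,\ p^a+2],\qquad V_{a,j}=\log_q(p^a+I_j)\subseteq U_a.$$
Put $\eta=\min_j|I_j|/(2\ln q)$. Since $p^a\ge32$, these arcs have the following properties.

- The closed arc $U_a$ contains $a\alpha$ and has length at most $8p^{-a}$. Outside it, $\Delta_a>2$.
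- The open arc $V_{a,j}$ has length at least $\eta p^{-a}$. On it, $\Delta_a\in I_j$.

Call an open arc $J$ **$a$-safe** if $\sum_{c>a}|U_c\cap J|<|J|$. The circle minus a point is $4$-safe, since $\sum_{c\ge5}8p^{-c}\le\frac12$.

**Claim 17.** *For all large enough $a$, every arc $V_{a,j}$ is $a$-safe.*

*Proof.* Choose $m$ with $8p^{-m}<\eta$. The distances between the points $a\alpha,\dots,(a+m)\alpha$ are positive and do not depend on $a$. So, for large $a$, the arc $U_a$ is disjoint from $U_{a+1},\dots,U_{a+m}$. The later arcs have total length at most $8p^{-a-m}<\eta p^{-a}$. ∎

**Claim 18.** *If $J$ is $a$-safe, there are arbitrarily large $c$ such that $U_c$ is contained in $J$ and is disjoint from $U_{a+1},\dots,U_{c-1}$.*

*Proof.* The set $J\setminus U_{a+1}$ consists of at most two open arcs. Their total length exceeds $\sum_{c>a+1}|U_c\cap J|$, so one of them is $(a+1)$-safe. Repeating this, for any $N\ge a$ we obtain an $N$-safe arc $J_N\subseteq J$ that avoids $U_{a+1},\dots,U_N$.

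For $c>N$, put $J_c=J_{c-1}\setminus U_c$. As long as $U_c\not\subseteq J_{c-1}$, the set $J_c$ is again an arc. Suppose that this holds for all $c>N$. Then the nested arcs $J_c$ all have length at least
$$|J_N|-\sum_{c>N}|U_c\cap J_N|>0.$$
Their intersection contains an open arc that avoids $c\alpha$ for every $c>N$, contradicting density. So $U_c\subseteq J_{c-1}$ for some $c>N$. ∎

Start from a $4$-safe arc. For $j=k,k-1,\dots,1$, apply Claim 18 to the current arc to obtain an index $a_j$ large enough for Claim 17, and continue with the arc $V_{a_j,j}$. This gives indices $5\le a_k<\dots<a_1$ and a final open arc $J$. On $J$ we have $\Delta_{a_j}\in I_j$ for all $j$, and $\Delta_a>2$ for every other $a$ with $5\le a<a_1$.

By density, choose $M>a_1$ with $M\alpha\in J$. Set $W=p^{-M}$ and $u_j=p^{a_j}W$. Since $q^{M\alpha+m}=q^m/W$, we have
$$d_q(p^aW)=W\,\Delta_a(M\alpha)\qquad(5\le a\le a_1).$$
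Both conclusions of Lemma 10 follow. ∎
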